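\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\lel}{\lesssim_{\log}}
\newcommand{\gel}{\gtrsim_{\log}}
\newcommand{\eql}{\asymp_{\log}}

\title{On adversarial damage without interpolation\\ in neural network regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng and Yang showed that interpolating $n$ noisy observations in $[0,1]^d$ adds a term of order $nr^d$ to the risk under attacks of small radius $r$. One might hope that a network which is too small to interpolate, and is rate optimal without attacks, escapes such damage. We show that it does not. For shallow ReLU networks of any width $3\le m\le n^{1-\varepsilon}$, every least squares estimator has worst-case adversarial risk at least $\min(mr,1)$, up to logarithmic factors, in every dimension. This term is sharp. On H\"older classes of smoothness $\beta<(d+3)/2$, the best width gives the rate $(r+1/n)^{2\beta/(2\beta+d)}$. Thus observations beyond the first $1/r$ bring no polynomial improvement, and for $d\ge2$ the best tuned network can be polynomially less robust than an exact interpolator. We also find the exact rate at which the damage decays when the training error is allowed to stay above its minimum.
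\end{abstract}
\textbf{KEY WORDS: Adversarial robustness, least squares, shallow ReLU networks, under-parameterization, curse of sample size.}

\section{Introduction}

Neural networks fitted by least squares attain minimax rates under the $L_2$-risk, up to logarithmic factors, when their size balances bias and variance \citep{SH,KL,YZ}. Networks of that size have far fewer parameters than observations. Networks used in practice are often large enough to interpolate, and they are easily misled by small perturbations of future inputs \citep{Sz}.

\citet{PY26} connected the last two facts. For regression on $[0,1]^d$ under attacks of radius $r$, they found the minimax risk over estimators whose residuals are uniformly small. Exact interpolation adds $nr^d$ to the optimal risk while this quantity is small, and it is inconsistent once $r\gtrsim n^{-1/d}$. The added term grows with $n$, which they call the curse of sample size, and it shrinks with $d$. Their conclusion for networks, Corollary~1 of that paper, assumes a mean squared training error of order $1/n$. They leave the effect of regularization open, and their experiments suggest that robustness calls for stopping earlier than accuracy does.

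Their rate cannot be improved over the class of all interpolators. For networks, however, one can ask how far both the hypothesis and the conclusion can be pushed. Does the damage persist when the training error stays at the noise level? Can it begin at radii far below $n^{-1/d}$?

\subsection{Contributions}

We answer both questions positively for networks with one hidden ReLU layer, with rates that are exact up to logarithmic factors. The lower bounds hold for every network whose training error is close to the minimum, whichever algorithm produced it.

First, least squares over networks of width $m\le n^{1-\varepsilon}$ adds $\min(mr,1)$ to the risk. The exponent of $r$ is one in every dimension. At the width that is optimal without attacks, the damage begins at $r\approx1/n$. Second, a smaller width repairs this only in part: the best width behaves as if the sample size were $\min(n,1/r)$. Third, if the residual sum of squares may exceed its minimum by $2\sigma^2d\lfloor m/3\rfloor\delta$, the unavoidable term falls to $e^{-\delta}\min(mr,1)$. This determines how much training error a robust network has to leave unfitted.

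A bound for every minimizer must exclude all other ways of using the neurons. The usual covering bounds give the amount of noise that a network can absorb only up to a constant multiple of $m\log n$, and here that uncertainty amounts to a polynomial factor in the risk. Our main technical result determines this amount to within $O(m\log\log n)$ for networks of a given adversarial loss, at widths that grow polynomially with $n$.

\subsection{Other related work}

\emph{Overfitting and robustness.} \citet{PS} and \citet{HZ} bound the adversarial risk of interpolating classifiers and linear predictors from below. \citet{Hou} does so for minimum-norm interpolation with the neural tangent kernel. \citet{BS} bound the Lipschitz constant of models that fit below the noise level, and \citet{JVS} analyze the spikes of univariate interpolating networks. Our networks fit only a vanishing fraction of the noise.

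\emph{Networks under losses stronger than $L_2$.} \citet{Im} obtains sup-norm rates through a corrected form of adversarial training. Least squares under a Lipschitz constraint also has good local rates \citep{SZ,Sup}. \citet{DLLX} prove a sup-norm lower bound showing a curse of dimensionality for least squares ReLU networks. Adversarial empirical risk minimization over shallow networks is nearly optimal for small radii and suboptimal for large ones \citep{AT}. We are not aware of an earlier determination of the adversarial rate of ordinary least squares networks.

\emph{Redundant neurons.} For fixed architectures, \citet{Fu} showed that redundant hidden units can produce a likelihood ratio of order $\log n$, and \citet{HF} related this to large weights. The idea of choosing among many almost independent localized functions, used in Proposition~\ref{prop:ridges}, comes from this literature. The converse, Proposition~\ref{prop:count}, draws on several classical devices: Macbeath regions \citep{BL}, almost orthogonal ridge functions \citep{Ca,SX}, the overlap count of \citet{Co}, nested nets \citep{HM}, and Maurey's sampling argument \citep{Pi}.

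\subsection{Outline}

Section~\ref{sec:setup} defines the model and the estimators. Section~\ref{sec:main} states the rates and explains their origin. Section~\ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\section{Problem setup}\label{sec:setup}

\subsection{Basic settings}

Let $\X=[0,1]^d$. We observe independent pairs $(X_i,Y_i)$ with
\[
Y_i=f^*(X_i)+\xi_i,\qquad i=1,\ldots,n .
\]
The following assumption is in force throughout.

\begin{assumption}
The $X_i$ have a common law $\mathbb P_X$ whose Lebesgue density on $\X$ is bounded above and away from zero. The $\xi_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the design.
\end{assumption}

The function $f^*$ lies in the H\"older ball $\mathcal H(\beta,L)$. With $s$ the largest integer below $\beta$, this means that $\max_{|\alpha|\le s}\|D^\alpha f^*\|_\infty$ and the largest $(\beta-s)$-H\"older seminorm of a derivative of order $s$ have sum at most $L$.

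Put $N=\lceil\log n\rceil$ and $m_*=n^{d/(2\beta+d)}$. Constants $c,C>0$ may change from line to line. They depend only on $d,\beta,L,\sigma$, the density bounds, and the numbers $A,B,\varepsilon$ fixed below. All statements concern sufficiently large $n$. We write $a\lel b$ if $a\le N^Cb$, and $a\eql b$ if this holds in both directions. The function norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\X$ with Lebesgue measure $\lambda$.

\subsection{Adversarial risks}

Fix $1\le p\le\infty$. For $0\le r\le1$, the adversarial loss and risk are
\[
\Ls_r(f,f^*)=\int\sup_{x'\in\X,\ \|x'-x\|_p\le r}[f(x')-f^*(x)]^2\,\mathbb P_X(dx),
\qquad R_r(\hat f,f^*)=\mathbb E\,\Ls_r(\hat f,f^*).
\]
By \citet{PY25}, the optimal rate over all estimators is
\begin{equation}\label{eq:opt}
\inf_{\hat f}\sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f,f^*)\asymp r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}} .
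\end{equation}
By Theorem~5 of \citet{PY26}, when $nr^d\to0$ the optimal rate over exact interpolators is
\begin{equation}\label{eq:int}
r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}+nr^d .
\end{equation}

\subsection{Least squares networks}

Fix $A\ge2$, $B>L$ and $0<\varepsilon<2\beta/(2\beta+d)$. Let $\mathcal N_m$ be the class of networks of width $m$,
\[
f(x)=w_0^\top x+b_0+\sum_{j=1}^m a_j(w_j^\top x+b_j)_+ ,
\]
with $\|f\|_\infty\le B$ and all parameters in $[-n^A,n^A]$. Write $\RSS(f)=\sum_i[Y_i-f(X_i)]^2$. For $\delta\ge0$, call $f\in\mathcal N_m$ a \emph{$\delta$-minimizer} if
\begin{equation}\label{eq:tol}
\RSS(f)\le\min_{f'\in\mathcal N_m}\RSS(f')+2\sigma^2d\lfloor m/3\rfloor\,\delta .
\end{equation}
Section~\ref{sec:mech} explains this normalization. Let $\mathcal M(m,\delta)$ be the class of measurable estimators that always return a $\delta$-minimizer. In particular, $\mathcal M(m,0)$ consists of the least squares estimators. We always assume
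\begin{equation}\label{eq:range}
m\ge3,\qquad me^{\delta}\le n^{1-\varepsilon}.
\end{equation}
These estimators are far from interpolating: Lemma~\ref{lem:event}(c) implies $\min_{\mathcal N_m}\RSS/n\ge\sigma^2-o_P(1)$. We study two questions.
\begin{description}
\item[Q1.] What is the best adversarial rate available in $\mathcal M(m,\delta)$?
\item[Q2.] Can the rate (\ref{eq:opt}) be recovered by tuning the width $m$ or the tolerance $\delta$?
\end{description}

\section{Main results}\label{sec:main}

\subsection{Minimax rates}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\beta>0$ and $0\le r\le1$,
\begin{equation}\label{eq:rate}
\inf_{\hat f\in\mathcal M(m,\delta)}\ \sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f,f^*)
\gel r^{2(1\wedge\beta)}+m^{-2\beta/d}+\frac mn+e^{-\delta}\min(mr,1).
\end{equation}
Moreover, if $f^*=0$, then with probability tending to one every $\delta$-minimizer $f$ satisfies $\Ls_r(f,0)\gel m/n+e^{-\delta}\min(mr,1)$.
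\end{theorem}

The first term of (\ref{eq:rate}) is paid by all estimators. The next two are the squared bias and the variance. The last is the price of minimizing the training error. To attain the bound, we use the following procedure.
\begin{description}
\item[Step 1:] Compute a least squares estimator $\tilde f\in\mathcal M(m,0)$.
\item[Step 2:] Let $\hat f_{m,\delta}$ be a $\delta$-minimizer $f$ with the smallest value of
\[
\int_\X\ \sup_{x'\in\X,\ \|x'-x\|_p\le r}[f(x')-\tilde f(x)]^2\,dx .
\]
\end{description}
Each step minimizes a continuous function over a compact set of parameters, and measurable choices exist.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\beta<(d+3)/2$.
\begin{enumerate}
\item[(i)] Every $\hat f\in\mathcal M(m,\delta)$ satisfies
\[
\sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f,f^*)\le C\Big\{r^{2(1\wedge\beta)}+m^{-2\beta/d}+\frac{mN}{n}+\min(mr,1)\Big\}.
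\]
\item[(ii)] If $m\ge m_*N$, the worst-case risk of $\hat f_{m,\delta}$ is $\lel$ the right side of (\ref{eq:rate}).
\end{enumerate}
\end{theorem}

For such $\beta$, the rate in (\ref{eq:rate}) is therefore exact for every width when $\delta=O(\log\log n)$, and for every tolerance when $m\ge m_*N$. This answers Q1 in both cases.

\subsection{Phase transitions}

We turn to Q2, beginning with the width.

\begin{corollary}[Tuning the width]\label{cor:width}
Let $\beta<(d+3)/2$, and let $\hat f_m\in\mathcal M(m,0)$ be arbitrary. Then
\[
\sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f_m,f^*)\eql m^{-2\beta/d}+\min\{m(r+1/n),1\},
\]
and consequently
\[
\min_{3\le m\le n^{1-\varepsilon}}\ \sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f_m,f^*)\eql\Big(r+\frac1n\Big)^{\frac{2\beta}{2\beta+d}} .
\]
This order is attained at $m\asymp(r+1/n)^{-d/(2\beta+d)}$.
\end{corollary}

This follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}(i), because $m^{-2\beta/d}+\min(mr,1)\ge r^{2\beta/(2\beta+d)}\ge r^{2(1\wedge\beta)}$. For $r=n^{-a}$ with any $0<a<1$, every width in our range is polynomially suboptimal.

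The damage is not a peculiarity of $f^*=0$. From about the standard width onward, it occurs at every regression function.

\begin{theorem}[Every regression function]\label{thm:every}
Let $\beta<(d+3)/2$ and $m\ge m_*N$. For each $f^*\in\mathcal H(\beta,L)$, with probability tending to one uniformly in $f^*$, every minimizer $f$ of $\RSS$ over $\mathcal N_m$ satisfies
\[
\Ls_r(f,f^*)\gel\min\{m(r+1/n),1\}.
\]
\end{theorem}

Unlike the width, the tolerance can restore the optimal rate.

\begin{corollary}[Tuning the tolerance]\label{cor:tol}
Let $\beta<(d+3)/2$, $\beta\le d$, $m=\lceil m_*N\rceil$ and $1/n\le r\le n^{-\varepsilon}/m$. The class $\mathcal M(m,\delta)$ contains an estimator attaining (\ref{eq:opt}) up to logarithmic factors if and only if $\delta\ge\log(nr)-O(\log\log n)$.
\end{corollary}

Indeed, here $r^{2(1\wedge\beta)}\le m^{-2\beta/d}\le m/n$, so (\ref{eq:rate}) has order $(m/n)(1+nre^{-\delta})$. When $nr$ is a positive power of $n$, the mean squared training error must be allowed to stay
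\[
(1+o(1))\,\frac{2d}{3}\,\frac{\sigma^2m}{n}\log(nr)
\]
above its minimum. The standard risk needs no such allowance. This is a counterpart, in terms of training error, of the early stopping effect observed by \citet{PY26}.

\subsection{Comparison with interpolation}

At the standard width $m\asymp m_*$, the risk of least squares has order
\[
n^{-\frac{2\beta}{2\beta+d}}+\min\big(rn^{\frac{d}{2\beta+d}},1\big).
\]
For a given small $r$, this expression decreases until $n\approx1/r$ and then increases polynomially. The curse of sample size thus occurs without interpolation, and its onset is the same in every dimension.

Let $d\ge2$ and $r=n^{-a}$ with $\big(d-\frac{2\beta}{2\beta+d}\big)^{-1}<a<1$. Then each term of (\ref{eq:int}) is polynomially smaller than the best rate in Corollary~\ref{cor:width}.

\begin{example}
Take $d=4$, $\beta=2$ and $r=n^{-1/2}$. The optimal rate is $n^{-1/2}$, and an exact interpolator attains it. Least squares at the standard width $\sqrt n$ has standard risk $\eql n^{-1/2}$ but adversarial risk $\eql1$. At the best width $n^{1/4}$, its adversarial risk is $\eql n^{-1/4}$.
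\end{example}

\subsection{How much noise a robust network can fit}\label{sec:mech}

The amount by which a function $g$ reduces the sum of squares of pure noise is
\[
\Gamma(g)=\sum_{i=1}^n\xi_i^2-\sum_{i=1}^n[\xi_i-g(X_i)]^2 .
\]
Three neurons can form a ridge supported on a slab of thickness $\theta$, and there are about $\theta^{-d}$ essentially different slabs. With $k$ neurons, fitting the best $\lfloor k/3\rfloor$ of them should gain about
\[
\Lambda(k,\theta)=2\sigma^2\lfloor k/3\rfloor\log(\theta^{-d}/k).
\]
Each ridge has squared height about $1/(n\theta)$, and an attacker can reach it from a set of volume about $r$. The tolerance in (\ref{eq:tol}) equals $\Lambda(m,1/n)-\Lambda(m,e^\delta/n)$, so it permits ridges of thickness $e^\delta/n$.

The next two propositions show that this strategy works and that no network does better. Let $\mathcal G_k$ be defined like $\mathcal N_k$, with the bounds $B$ and $n^A$ doubled.

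\begin{proposition}\label{prop:ridges}
Let $k\ge3$ and $N^{10}/n\le\theta\le n^{-\varepsilon/2}/k$. With probability $1-o(1)$ there is a network $g$ of width $k$, with no affine part and with parameters in $[-n,n]$, such that $\Gamma(g)\ge\Lambda(k,\theta)-Ck\log N$ and
\begin{equation}\label{eq:side}
\sum_ig(X_i)^2\le CkN,\qquad \|g\|_\infty^2\le\frac{CN^4}{n\theta},\qquad
\Ls_r(g,0)\le\frac{CN^4k(r+\theta)}{n\theta}\quad\text{for all }r.
\end{equation}
If $k\ge N^3$, the probability is $1-O(1/n)$.
\end{proposition}

\begin{proposition}\label{prop:count}
Let $k\ge3$ and $1/n\le\theta\le r\le1/k$. With probability $1-O(1/n+N^{-k})$, every $g\in\mathcal G_k$ with
\begin{equation}\label{eq:hyp}
\|g\|_2^2\le\frac{N^2k}{n},\qquad \Ls_r(g,0)\le\frac{N^2kr}{n\theta}
\end{equation}
satisfies $\Gamma(g)\le\Lambda(k,\theta)+Ck\log N$.
\end{proposition}

To prove Proposition~\ref{prop:count}, we group the neurons by the positions of their hyperplanes. An isolated group of one or two neurons cannot form a ridge, so a rough description of its position suffices. A tight group of three or more can form a ridge, but the adversarial loss bounds its height, and then precision about $\theta$ suffices. At most $\lfloor k/3\rfloor$ such positions have to be paid for.

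\section{Discussion}\label{sec:disc}

Preventing interpolation by limiting the width does not make a least squares network robust. The architecture itself is not the obstacle, since Corollary~\ref{cor:tol} finds nearly optimal estimators in the same class. The damage comes from the last $O(m\log n/n)$ of the mean squared training error.

Our results concern one hidden layer, Gaussian noise and a width chosen before the data are seen. We have not optimized the logarithmic factors. The class must permit polynomially steep ridges, so the results do not apply under a fixed Lipschitz constraint. They also do not say whether gradient descent reaches a $\delta$-minimizer in a practical amount of time. For deep networks, which have other ways of absorbing noise, the analogue of Proposition~\ref{prop:count} is a natural next question.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

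\section{Notation and preliminaries}

We take $\sigma=1$; the general case follows by rescaling. Write $\langle f,g\rangle=\sum_if(X_i)g(X_i)$ and $|g|_n^2=\langle g,g\rangle$, so that $\Gamma(g)=2\langle\xi,g\rangle-|g|_n^2$.

The space \emph{generated} by half-spaces $D_1,\ldots,D_k$ is the subspace of $\mathbb R^n$ formed by the design values of the functions $l_0+\sum_jl_j1_{D_j}$, with $l_0,\ldots,l_k$ affine. Its dimension is at most $(d+1)(k+1)$. Chernoff's bound gives $\mathbb P(\chi_q^2\ge x)\le N^{q/2}e^{-(1-1/N)x/2}$. Consider a family of at most $e^E$ such spaces, determined by the design, with $E\le CkN$. By a union bound, the orthogonal projections $\Pi_V$ onto its members satisfy
\begin{equation}\label{eq:chi}
\max_V|\Pi_V\xi|_n^2\le2E+Ck\log N\quad\text{with probability at least }1-N^{-k}.
\end{equation}

\begin{lemma}\label{lem:event}
With probability $1-O(1/n)$, the following hold for all $k\ge1$.
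\begin{enumerate}
\item[(a)] Every intersection $S$ of $\X$ with at most four half-spaces contains between $cn\lambda(S)-CN$ and $C(n\lambda(S)+N)$ design points.
\item[(b)] Every $g\in\mathcal G_k$ has $n\|g\|_2^2\le C(|g|_n^2+kN)$. If $n\|g\|_2^2\le k$, then $|g|_n^2\le CkN/\log N$.
\item[(c)] Every $h$ in a space generated by $k$ half-spaces has $|\langle\xi,h\rangle|\le C\sqrt{kN}\,|h|_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the relative deviation inequality for a class of bounded VC dimension \citep[Theorem 5.1]{BBL}.

Part (b) is trivial for $k>n$. For $k\le n$, a parameter grid gives a $1/n$-net of $\mathcal G_k$ in sup-norm with at most $e^{CkN}$ elements. For an element $g$, put $\mu=\mathbb E|g|_n^2\asymp n\|g\|_2^2$. Chernoff's bounds give
\[
\mathbb P(|g|_n^2\le\mu/2)\le e^{-c\mu},\qquad \mathbb P(|g|_n^2\ge t)\le(e\mu/t)^{t/(4B^2)}.
\]
Apply the first when $\mu\ge C'kN$, and the second with $t=C'kN/\log N$ when $\mu\le Ck$. For large $C'$, a union bound over the net and over $k$ proves (b).

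For (c), there are at most $n^{Ck}$ spaces, and the chi-square bound applies with $x=C'kN$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:event}.

Corollary~2.4(3) of \citet{YZ} states the following for $\beta<(d+3)/2$. Every function in the unit H\"older ball on the unit Euclidean ball is within $Ck^{-\beta/d}$, uniformly, of a ReLU network of width $k$ with unit inner weight vectors and $\sum_j|a_j|\le k^{(d+3-2\beta)/(2d)}$. After extending and rescaling $f^*$, we obtain for each $k\le n^{1-\varepsilon}$ a network
\begin{equation}\label{eq:approx}
f_0\in\mathcal N_k,\qquad \|f_0-f^*\|_\infty\le Ck^{-\beta/d}.
\end{equation}
For bounded $k$ we take $f_0=0$, so that the constraint $\|f_0\|_\infty\le B$ holds in all cases.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $f_0\in\mathcal N_m$ and $\eta=\|f_0-f^*\|_\infty$. For every $g$,
\begin{equation}\label{eq:basic}
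|\RSS(f_0)-\RSS(f_0+g)-\Gamma(g)|\le2\sqrt n\,\eta\,|g|_n .
\end{equation}
If $f_0+g$ is a $\delta$-minimizer, then $|g|_n^2+n\|g\|_2^2\le C(mN+n\eta^2)$.
\item[(b)] Every $f\in\mathcal G_k$ has $\Ls_r(f,f^*)\le C\{\|f-f^*\|_2^2+r^{2(1\wedge\beta)}+\min(kr,1)\}$. The middle term can be omitted if $f^*=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference in (\ref{eq:basic}) equals $2\langle f^*-f_0,g\rangle$. Since $\delta\le N$, Lemma~\ref{lem:event}(c) shows that a $\delta$-minimizer has $|g|_n^2\le C(\sqrt{mN}+\sqrt n\eta)|g|_n+CmN$. Solve this inequality and apply Lemma~\ref{lem:event}(b).

(b) Let $r>0$. Partition $\X$ into equal cubes $Q$ of side in $[r,2r]$, and let $Q^*$ be the union of $Q$ and its neighbors. The cubes for which $Q^*$ meets the hyperplane of some neuron have total volume at most $C\min(kr,1)$, and the integrand is bounded. For any other cube, $f$ is affine on $Q^*$. Hence, for a fixed $x_Q\in Q$,
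\[
\lambda(Q)\sup_{Q^*}[f-f^*(x_Q)]^2\le C\int_Q[f-f^*(x_Q)]^2 .
\]
Since $f^*$ varies by at most $Cr^{1\wedge\beta}$ on $Q$, summing over $Q$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Let $f^*=0$. The network of Proposition~\ref{prop:ridges} with $k=m$ and $\theta=N^{10}/n$ belongs to $\mathcal N_m$. So, with probability $1-o(1)$, every $\delta$-minimizer $f$ has
\begin{equation}\label{eq:gain}
\Gamma(f)\ge\Lambda(m,e^\delta/n)-Cm\log N .
\end{equation}
By (\ref{eq:range}), the right side is at least $cmN$. Lemma~\ref{lem:event}(c) gives $|f|_n^2\ge cmN$, and then Lemma~\ref{lem:event}(b) gives $\|f\|_2^2>m/n$. Hence $\Ls_r(f,0)\ge cm/n$.

Put $r'=\min(r,1/m)$ and $\theta=N^be^\delta/n$, where $b$ is a large constant. If $r'<\theta$, then $e^{-\delta}mr'\le N^bm/n$, and the last bound suffices. Suppose $r'\ge\theta$. We have
\[
\Lambda(m,\theta)=\Lambda(m,e^\delta/n)-2db\lfloor m/3\rfloor\log N .
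\]
For large $b$, (\ref{eq:gain}) therefore contradicts the conclusion of Proposition~\ref{prop:count} at radius $r'$. The first condition in (\ref{eq:hyp}) holds by Lemma~\ref{lem:basic}(a), so the second must fail. This gives
\[
\Ls_r(f,0)\ge\Ls_{r'}(f,0)>\frac{N^2mr'}{n\theta}=N^{2-b}e^{-\delta}\min(mr,1).
\]

It remains to obtain the first two terms of (\ref{eq:rate}). The first comes from (\ref{eq:opt}). For the second, $\mathcal H(\beta,L)$ contains $\exp(ct^{-d/\beta})$ functions at mutual $L_2$-distance at least $t$ when $t$ is small \citep[Section 2.6]{Ts}, while $\mathcal N_m$ has a $1/n$-net of size $e^{CmN}$. With $t=c(mN)^{-\beta/d}$, some $f^*$ is therefore at distance at least $t/2-1/n$ from $\mathcal N_m$. This gives the term $m^{-2\beta/d}$ up to logarithms, unless $t\le4/n$. In that case $m^{-2\beta/d}\lel m/n$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

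Part (i) follows from (\ref{eq:approx}) with $k=m$ and Lemma~\ref{lem:basic}. The exceptional event contributes $O(1/n)$ because the loss is bounded.

For (ii), let $m_0=\lfloor m/N\rfloor$, and take $f_0$ from (\ref{eq:approx}) with $k=m_0$. Since $m_0\ge m_*/2$, its error $\eta$ satisfies $n\eta^2\le Cm/N$. By (\ref{eq:basic}),
\begin{equation}\label{eq:transfer}
\RSS(f_0)-\RSS(f_0+g)=\Gamma(g)+O(m)\quad\text{whenever }|g|_n^2\le CmN .
\end{equation}
Also $\Lambda(m\pm m_0,\theta)=\Lambda(m,\theta)+O(m)$ for $1/n\le\theta\le1$. The remaining statements in this proof hold with probability $1-O(1/n)$.

By Lemma~\ref{lem:basic}, the network $\tilde f-f_0\in\mathcal G_{m+m_0}$ satisfies (\ref{eq:hyp}) with $\theta$ and the radius both equal to $1/n$. Proposition~\ref{prop:count} and (\ref{eq:transfer}) give
\[
\RSS(f_0)-\RSS(\tilde f)\le\Lambda(m,1/n)+Cm\log N .
\]
Now put $\theta=e^\delta/(nN^b)$ for a large constant $b$. If $\theta<N^{10}/n$, then $e^\delta\lel1$ and part (i) suffices. Otherwise, take $g$ from Proposition~\ref{prop:ridges} with $k=m-m_0$. Then $f_1=f_0+g$ lies in $\mathcal N_m$, and
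\[
\RSS(f_1)-\RSS(\tilde f)\le2d\lfloor m/3\rfloor(\delta-b\log N)+Cm\log N .
\]
So $f_1$ is a $\delta$-minimizer when $b$ is large. By the last two bounds in (\ref{eq:side}),
\[
\Ls_r(f_1,f^*)\le C\{\eta^2+r^{2(1\wedge\beta)}+\Ls_r(g,0)\}\lel r^{2(1\wedge\beta)}+\frac mn+e^{-\delta}\min(mr,1).
\]
Step~2, the density bounds and the triangle inequality give
\[
\Ls_r(\hat f_{m,\delta},f^*)\le C\{\Ls_r(f_1,f^*)+\|\tilde f-f^*\|_2^2\}.
\]
Finally, $\|\tilde f-f^*\|_2^2\le CmN/n$ by Lemma~\ref{lem:basic}(a). \qed

\section{Proof of Theorem~\ref{thm:every}}

Keep $f_0$, $m_0$ and $\eta$ from Section~\ref{sec:pfupper}. Put $k=m+m_0$ and $g=f-f_0\in\mathcal G_k$. Compare $f$ with the sum of $f_0$ and the network of Proposition~\ref{prop:ridges} for width $m-m_0$ and $\theta=N^{10}/n$. By (\ref{eq:transfer}), $\Gamma(g)\ge\Lambda(k,1/n)-Ck\log N$.

The argument of Section~\ref{sec:pflower} now applies to $g$. It gives $\|g\|_2^2>k/n$, and since $\eta^2\le Cm/(nN)$, we get $\Ls_r(f,f^*)\ge cm/n$. This suffices unless $r'=\min(r,1/k)\ge N^b/n$. In that case the same argument gives
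\[
N^{2-b}kr'<\Ls_{r'}(g,0)\le C\{\Ls_r(f,f^*)+\eta^2+(r')^{2(1\wedge\beta)}\}.
\]
The left side is at least $N^2m/n$, so $\eta^2$ is negligible. If $\beta\ge1/2$, the last term is at most $r'=o(N^{2-b}kr')$. If $\beta<1/2$, it is at most $m^{-2\beta/d}\le m/n$. Hence $\Ls_r(f,f^*)\ge cN^{2-b}kr'$. \qed

\section{Proof of Proposition~\ref{prop:ridges}}

Condition on a design satisfying Lemma~\ref{lem:event}(a). Let $T$ be the set of $t=(t_0,\ldots,t_{d-1})\in\theta\mathbb Z^d$ with $t_0\in[1/3,2/3]$ and $|t_i|\le1/(4d)$ for $i\ge1$. Then $|T|\asymp\theta^{-d}$. With $w=\theta/N^3$, define
\[
\psi_t(x)=\Big(1-\frac1w\Big|x_d-t_0-\sum_{i=1}^{d-1}t_ix_i\Big|\Big)_+ .
\]
Each $\psi_t$ is a network of width three, and $|\psi_t|_n^2\asymp nw\ge N^7$.

Two distinct supports are disjoint if their slopes agree. Otherwise they meet in volume at most $Cw^2/\theta$. So the standard normal variables $Z_t=\langle\xi,\psi_t\rangle/|\psi_t|_n$ have correlations $0\le\rho_{tt'}\le CN^{-3}$ for $t\ne t'$. Each point lies in at most one support per slope, hence in at most $D=C\theta|T|$ supports. It follows that $\sum_{t'}\rho_{tt'}\le CD$.

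Let $\pi=kN/|T|$. Both $\pi$ and $D\pi$ are at most $n^{-\varepsilon/3}$. Choose $u>0$ with $\mathbb P(u\le Z_t\le u+1)=\pi$, so that
\[
u^2=2\log(\theta^{-d}/k)+O(\log N)\le CN .
\]
Call $t$ \emph{selected} if $Z_t\in[u,u+1]$. For fixed $q$, the joint density of any $q$ of the $Z_t$ on $[u,u+1]^q$ is the standard normal density times $\exp(O(u^2N^{-3}))$. Thus any $q$ given indices are all selected with probability $(1+o(1))\pi^q$. The following three statements therefore hold with probability $1-o(1)$.
\begin{enumerate}
\item At least $kN/2$ indices are selected. This is Chebyshev's inequality.
\item The sum of $\rho_{tt'}$ over distinct selected pairs is at most $k/N$. Indeed, its mean is at most $C\pi^2|T|D\le CkNn^{-\varepsilon/3}$.
\item No point lies in $q$ selected supports, where $q$ is a large constant. Indeed, the set $\{t:\psi_t(x)>0\}$ takes at most $n^C$ values as $x$ varies, so the failure probability is at most $2n^C(D\pi)^q$.
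\end{enumerate}

Let $g=u\sum_t\psi_t/|\psi_t|_n$, where the sum runs over $K=\lfloor k/3\rfloor$ selected indices. Its outer weights are at most $Cu/(w\sqrt{nw})\le n$. We have $\langle\xi,g\rangle\ge Ku^2$ and $|g|_n^2\le u^2(K+k/N)$, so $\Gamma(g)\ge Ku^2-Ck$. The third statement gives $\|g\|_\infty^2\le CN/(nw)$. The $r$-neighborhood of the support of $g$ has volume at most $Ck(r+\theta)$. This proves (\ref{eq:side}).

For the last assertion, consider the supremum of $\Gamma$ over all networks of the stated form that satisfy (\ref{eq:side}). It is a $C\sqrt{kN}$-Lipschitz function of $\xi$, and it exceeds the bound just obtained with probability at least $1/2$. By Gaussian concentration, lowering that bound by $k$ leaves a failure probability of at most $e^{-ck/N}$. This is $O(1/n)$ when $k\ge N^3$. \qed

\section{Proof of Proposition~\ref{prop:count}}

\subsection{A metric on hyperplanes}

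A hyperplane may cut off a very small corner of $\X$. We handle all hyperplanes in the same way by rescaling that corner.

Let $H$ be a hyperplane meeting $(0,1)^d$. Fix an affine function $\ell_H$ that vanishes on $H$, is nonpositive at the center of $\X$, and has maximum $1$ on $\X$. After reflecting some coordinates,
\[
\ell_H(x)=1-\sum_iu_ix_i,\qquad u_i\ge0,\qquad \sum_iu_i\ge2 .
\]
Let $s_i\le1$ be the largest power of two with $u_is_i\le4$. Put $Q_H=\prod_i[0,s_i]$ and $v_H=\lambda(Q_H)$. The reflections and the $s_i$ form the \emph{type} of $H$.

In the coordinates $y_i=x_i/s_i$, the box $Q_H$ is the unit cube and $\ell_H=1-\sum_i\bar u_iy_i$. Here $0\le\bar u_i\le4$, $\sum_i\bar u_i\ge2$, and $\bar u_i>2$ whenever $s_i<1$. Hence $\ell_H<-1$ on $\X\setminus Q_H$. Also, $H$ contains a point $y=(t,\ldots,t)$ with $1/(4d)\le t\le1/2$.

The \emph{coordinates adapted to $H$} are $z=\ell_H$ together with coordinates $\zeta\in\mathbb R^{d-1}$ along $H$, orthonormal with respect to $y$ and centered at this point. The map $y\mapsto(z,\zeta)$ is affine and uniformly bi-Lipschitz. For some $c_0\le1/4$ depending only on $d$,
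\[
\{|z|,|\zeta|\le c_0\}\subset Q_H\subset\{|z|,|\zeta|\le1/c_0\}.
\]
For an affine function $\gamma(\zeta)$, put $\|\gamma\|=|\gamma(0)|+|\nabla\gamma|$. If $|\nabla\gamma|\le|\gamma(0)|$, then $|\gamma|\ge\|\gamma\|/4$ on the disc $|\zeta|\le c_0$. Otherwise $|\nabla\gamma|\ge\|\gamma\|/2$. In both cases
\begin{equation}\label{eq:sublevel}
\mathrm{meas}\{|\zeta|\le c_0:\ |\gamma(\zeta)|\le t\}\le Ct/\|\gamma\| .
\end{equation}
When $d=1$, the $\zeta$-space is a single point of mass one.

Let $[\cdot]$ denote truncation to $[-1,1]$, and define
\[
\varrho(H,H')=\min_\pm\big\|[\ell_H]\pm[\ell_{H'}]\big\|_\infty,\qquad S_H(t)=\{x\in\X:|\ell_H(x)|\le t\}.
\]
Then $\varrho\le2$, and $\varrho$ is symmetric and satisfies the triangle inequality. For $t\le1$, the slab $S_H(t)$ lies in $Q_H$ and has volume at most $Ctv_H$. Let $\mathbb H$ be the set of hyperplanes with $\max_iu_i\le4n^{2A+4}$. They have at most $CN^d$ types.

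\begin{lemma}\label{lem:geo}
Use the coordinates adapted to $H$.
\begin{enumerate}
\item[(i)] If $\varrho(H,H')\le t\le c_0$, then one of $\pm\ell_{H'}$ equals $\alpha z+\gamma(\zeta)$ with $|\alpha-1|+\|\gamma\|\le Ct$, and has the sign of $z$ on $\X\setminus S_H(t)$.
\item[(ii)] If a multiple of $\ell_{H'}$ equals $\alpha z+\gamma(\zeta)$ with $|\alpha|+\|\gamma\|=1$, then $\|\gamma\|\ge c\varrho(H,H')$.
\item[(iii)] For every $t>0$, the set $\mathbb H$ has a $t$-net $\mathcal T(t)$ with at most $CN^d(1+s/t)^d$ points in any ball of radius $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\{|z|,|\zeta|\le c_0\}$ neither truncation is active, so the two affine functions differ by at most $t$ there. The statement about signs is immediate from the definition of $\varrho$.

We next prove a converse. Suppose that an affine function $\ell'$ with zero set $H'$ satisfies $|\ell'-\ell_H|\le t$ on $Q_H$. We claim that $\varrho(H,H')\le Ct$, and we may assume that $t$ is small. The coefficients of $\ell'$ and $\ell_H$ in $y$ differ by at most $2t$. Since $\bar u_i>2$ for every coordinate in which $y_i$ can exceed one, $\ell'\le-1+Ct$ on $\X\setminus Q_H$. So $\|[\ell']-[\ell_H]\|_\infty\le Ct$. Moreover, $|\max_\X\ell'-1|\le t$ and $\min_\X\ell'\le-1+t$. The claim follows because $\ell_{H'}=\pm\ell'/\min(\max_\X\ell',-\min_\X\ell')$.

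(ii) If $|\alpha|\le1/2$, then $\|\gamma\|\ge1/2$. Otherwise apply the claim to $z+\gamma/\alpha$.

(iii) Within one type, $\varrho(H,H')\asymp|\bar u-\bar u'|$. The upper bound is the claim. The lower bound follows from (i), where for small $\varrho$ the sign is positive because both functions equal one at $y=0$. Any maximal $t$-separated subset of $\mathbb H$ therefore has the stated property.
\end{proof}

\subsection{Clusters of neurons}

Round $\theta$ down to a power of two. This preserves (\ref{eq:hyp}) and changes $\Lambda$ by $O(k)$. Let $M$ be a power of two in $[N^{40d},2N^{40d}]$.

Fix $g\in\mathcal G_k$ satisfying (\ref{eq:hyp}). On $\X$, it is an affine function plus at most $k$ terms $a_j(\ell_j)_+$, where $\ell_j=\ell_{H_j}$ and $|a_j|\le n^C$. Discard the terms with $|a_j|\le n^{-4}$. This changes $g$ by at most $n^{-3}$ and $\Gamma(g)$ by $o(1)$, and (\ref{eq:hyp}) still holds up to a constant factor. The remaining hyperplanes lie in $\mathbb H$, because the entries of $a_j\nabla\ell_j$ are at most $4n^{2A}$ in absolute value.

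Write $\varrho_{ij}=\varrho(H_i,H_j)$, $v_j=v_{H_j}$ and $n_j(t)=\#\{i:\varrho_{ij}\le t\}$. We attach four powers of two to each neuron $j$.
\begin{itemize}
\item Its \emph{crowding} $\pi_j$ is the smallest power of two, at least one, such that
\begin{equation}\label{eq:crowd}
n_j(t)\le\max(N^3,\pi_jkt)\quad\text{for all }t\ge1/n .
\end{equation}
Note that $\pi_j\le2n$.
\item We put $\theta_j=\theta/(M\pi_j)$.
\item We let $\tau_j$ be the largest power of two in $[\theta_j,1/M]$ with $n_j(\tau_j)\le2$. If there is none, $\tau_j=\theta_j$. Thus either $\tau_j=1/M$ or $n_j(2\tau_j)\ge3$.
\item We let $\omega_j$ be the first term $t$ of the sequence $\tau_j,\tau_j/M,\tau_j/M^2,\ldots$ for which $t\le1/n$ or $n_j(t)=n_j(t/M)$.
\end{itemize}

For each $j$ with $nv_j\omega_j\ge M$, put $U_j=\{i:\varrho_{ij}\le\omega_j/M\}$. Then $\omega_j>1/n$, so every neuron outside $U_j$ is at distance more than $\omega_j$ from $j$. Consequently, if $U_i$ meets $U_j$ and $\omega_i\le\omega_j$, then $U_i\subset U_j$. The maximal sets $U_j$ are therefore disjoint, and we call them \emph{clusters}. A neuron $j$ in no cluster has $nv_j\omega_j<M$.

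For each cluster $U$, fix a center $j$ with $U=U_j$. Write $\omega=\omega_j$ and $v=v_j$, and use the coordinates adapted to $H_j$. Orient $\ell_i'=\pm\ell_i$ for $i\in U$ as in Lemma~\ref{lem:geo}(i); this changes only the affine part of $g$. Define
\[
h_U=\sum_{i\in U}a_i(\ell_i')_+=\sum_{i\in U}b_i\,(z-t_i(\zeta))_+,\qquad J_U=\sum_{i\in U}a_i\ell_i' .
\]
The $t_i$ are affine, and $|t_i|\le\bar\omega:=C_1\omega/M$ on $|\zeta|\le1/c_0$, for a constant $C_1\ge1$. The \emph{height} of $U$ is
\[
\mathsf H_U=\sup\{|h_U|+|J_U|:\ |z|\le\bar\omega,\ |\zeta|\le1/c_0\}.
\]
The next two subsections prove that
\begin{equation}\label{eq:heights}
\sum_Uv\,\bar\omega\,\mathsf H_U^2\le\frac{k}{nN^4},
\end{equation}
where $v$ and $\bar\omega$ depend on $U$.

\subsection{Clusters of one or two neurons}

Put $w=\omega/\sqrt M$, write $J_U=\alpha z+\gamma(\zeta)$, and let $\mathsf h_U=|\alpha|w+\|\gamma\|$. For fixed $\zeta$, the function $h_U$ vanishes before its first knot, equals $J_U$ after its last knot, and is affine in between. Hence $|h_U|+|J_U|\le C\mathsf h_U$ for $|z|\le w$ and $|\zeta|\le1/c_0$. In particular, $\mathsf H_U\le C\mathsf h_U$. We measure $\mathsf h_U$ with a test function.

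\emph{The test function.} Choose a ball of radius $c_0/4$ inside $|\zeta|\le c_0$ on which $\gamma$ does not change sign and $|\gamma|\ge c\|\gamma\|$. Let $\chi$ be a probability density on this ball whose directional derivatives of each order $i\le N$ are bounded by $C(CN)^i$. To obtain it, convolve a fixed smooth density with $N$ copies of itself scaled by $1/N$; each derivative can then be placed on a different factor \citep[Section 1.4]{Ho}.

Let $P=P_l$ be the Legendre polynomial of degree $l\in\{N,N+1\}$, where $l$ is odd if $\|\gamma\|\ge|\alpha|w$ and even otherwise. Set
\[
\phi_U=\chi(\zeta)P(z/w)1\{|z|\le w\}.
\]
Recall that $|P|\le1$ on $[-1,1]$ and that
\[
\Big(\int_0^1P_l(t)\,dt,\ \int_0^1tP_l(t)\,dt\Big)=
\begin{cases}
\big(P_{l-1}(0)/(l+1),\ 0\big),& l\ge3\text{ odd},\\
\big(0,\ -P_l(0)/\{(l-1)(l+2)\}\big),& l\ge2\text{ even},
\end{cases}
\]
where $|P_{2i}(0)|=4^{-i}\binom{2i}{i}\ge1/(2i+1)$. Therefore $|\int\phi_UJ_U1\{z>0\}\,dy|\ge cw\mathsf h_UN^{-3}$. Replacing $J_U1\{z>0\}$ by $h_U$ changes the integral by at most $C\bar\omega\mathsf h_U$. Since $\bar\omega/w=C_1M^{-1/2}$,
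\begin{equation}\label{eq:see}
\Big|\int\phi_Uh_U\,dy\Big|\ge cw\mathsf h_UN^{-3}.
\end{equation}

\emph{The effect of other hyperplanes.} Let $i\notin U$, and normalize $\ell_i$ as $\ell'=\alpha'z+\gamma'(\zeta)$ with $|\alpha'|+\|\gamma'\|=1$. By Lemma~\ref{lem:geo}(ii), $\|\gamma'\|\ge c\omega$. Let $\chi'(z,\zeta)$ obey the same derivative bounds as $\chi$. Let $F$ satisfy $|F(t)|\le1+|t|$ and be affine on each of $(-\infty,-Cw)$ and $(Cw,\infty)$. We claim that
\begin{equation}\label{eq:osc}
\Big|\int\phi_U\,\chi'\,F(\ell')\,dy\Big|\le Cw\,(C/\sqrt M)^N .
\end{equation}
For $|z|\le w$, put $I(z)=\int\chi\chi'F(\ell')\,d\zeta$. If $|\nabla\gamma'|\le|\gamma'(0)|$, then $|\ell'|\ge c\omega\gg w$ on the cylinder $\{|z|\le w,|\zeta|\le c_0\}$, so $F(\ell')$ is affine there. Otherwise $|\nabla\gamma'|\ge c\omega$, and the substitution $\zeta\mapsto\zeta-z\alpha'\nabla\gamma'/|\nabla\gamma'|^2$ removes $z$ from the argument of $F$. In both cases Leibniz's rule gives $|I^{(N)}|\le C(CN/\omega)^N$. Since $P$ is orthogonal to all polynomials of degree below $N$, Taylor's formula bounds the integral by $Cw\cdot w^N(CN/\omega)^N/N!$. This proves (\ref{eq:osc}).

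The factor $(C/\sqrt M)^N$ is smaller than any fixed power of $1/n$. Apply (\ref{eq:osc}) with $F(t)=t_+$ and $\chi'=1$ to each neuron outside $U$. Its coefficient after normalization is at most $n^C$, and $\phi_U$ annihilates affine functions. So
\begin{equation}\label{eq:leak}
\Big|\int\phi_U(g-h_U)\,dy\Big|\le w/n .
\end{equation}

\emph{Summation.} Divide these clusters into $CN^{d+1}$ classes by the type of the center and the value of $\omega$. Within a class the coordinates $y$ are common, and any other $\phi_{U'}$ has the form $\chi'F(\ell')$ allowed in (\ref{eq:osc}). So the Gram matrix of the $\phi_U$ in $L_2([0,1]^d,dy)$ has diagonal entries at most $Cw$ and other entries at most $w/n$ in absolute value. Its operator norm is at most $Cw$, and hence
\[
\sum_U\Big(\int\phi_Ug\,dy\Big)^2\le Cw\|g\|_2^2/v .
\]
Together with (\ref{eq:see}), (\ref{eq:leak}) and (\ref{eq:hyp}), this gives $\sum_Uvw\mathsf h_U^2\le CN^8k/n$ in each class. These clusters therefore contribute at most $CN^{d+9}M^{-1/2}k/n=o(k/(nN^4))$ to (\ref{eq:heights}).

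\subsection{Clusters of three or more neurons}

Here $n_j(\tau_j)\ge3$, so $\omega\le\tau_j=\theta/(M\pi_j)$. By (\ref{eq:crowd}) and $k\theta\le1$, the cluster has $s\le N^3$ neurons. Put $\kappa=N^{-6d}$. We show that an attacker can exploit its height.

\emph{The cluster is tall along many lines.} The equations $t_i=t_{i'}$ cut the disc $|\zeta|\le c_0$ into at most $Cs^{2(d-1)}$ cells. After relabeling, $t_1\le\cdots\le t_s$ on a subset of measure at least $4\kappa$. Put
\[
t_{s+1}=t_s+\bar\omega,\qquad \bar b_i=b_1+\cdots+b_i,\qquad q_i=\bar b_i\,(t_{i+1}-t_i).
\]
Each $q_i$ is an affine function of $\zeta$. For every $\zeta$, summation by parts gives
\[
h_U=\sum_{i<s}\bar b_i\{(z-t_i)_+-(z-t_{i+1})_+\}+\bar b_s(z-t_s)_+,\qquad
J_U=\sum_{i<s}q_i+\bar b_s(z-t_s).
\]
Thus $\mathsf H_U\le Cs\max_i\|q_i\|$. By (\ref{eq:sublevel}), some $q_i$ satisfies $|q_i|\ge c\kappa\mathsf H_U/N^3$ outside a set of measure $\kappa$. Where the knots are ordered, $q_i$ is the increment of $h_U$ between $t_i$ and $t_{i+1}$. So, for $\zeta$ in a set of measure at least $3\kappa$,
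\begin{equation}\label{eq:tall}
\max_{|z|\le2\bar\omega}|h_U(z,\zeta)|\ge c\kappa\mathsf H_U/N^3 .
\end{equation}

\emph{The other neurons cannot cancel it.} By Lemma~\ref{lem:geo}(ii) and (\ref{eq:sublevel}), the hyperplane of a neuron $i\notin U$ meets the segment $\{|z|\le2\bar\omega\}\times\{\zeta\}$ only for $\zeta$ in a set of measure $C\bar\omega/\varrho_{ij}$. Summing over dyadic distances between $\omega$ and $2$, and using (\ref{eq:crowd}), we get
\[
\sum_{i\notin U}\frac{C\bar\omega}{\varrho_{ij}}\le C\bar\omega\Big(\frac{N^3}{\omega}+\pi_jkN\Big)\le\frac{CN^3}{M}\le\kappa .
\]
So there is a set $\Delta_U$ of measure at least $2\kappa$ on which (\ref{eq:tall}) holds and $g-h_U$ is affine along the segment. On the first quarter of the segment $h_U=0$. Extrapolating from that quarter gives $|g-h_U|\le7\max|g|$ on the whole segment. Hence $\max|g|\ge\max|h_U|/8$ there.

Put $\bar r=cr/\pi_j$ with $c$ small, and note that $\bar r\ge\omega\ge2\bar\omega$. Let $A_U=\{|z|\le\bar r,\ \zeta\in\Delta_U\}\subset\X$. Since all $s_i\le1$, each point of $A_U$ is within $\ell_1$-distance $r$, hence within $\ell_p$-distance $r$, of every point of its segment. Therefore
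\begin{equation}\label{eq:attack}
\lambda(A_U)\ge c\kappa v\bar r,\qquad
\sup_{x'\in\X,\ \|x'-x\|_p\le r}|g(x')|\ge c\kappa\mathsf H_U/N^3\quad\text{for }x\in A_U .
\end{equation}

\emph{The sets $A_U$ overlap little.} Divide these clusters into $CN^{d+1}$ classes by the type and the crowding of the center. Within a class, $v$ and $\bar r$ are common. For clusters $U,U'$ of one class with centers $j,j'$, Lemma~\ref{lem:geo}(ii) and (\ref{eq:sublevel}) give $\lambda(A_U\cap A_{U'})\le Cv\bar r\min(1,\bar r/\varrho_{jj'})$. By (\ref{eq:crowd}) and $kr\le1$,
\[
\sum_{U'}\lambda(A_U\cap A_{U'})\le Cv\bar r\,(N^3+\pi_jk\bar rN)\le CN^3v\bar r .
\]
By Markov's inequality, at least half of $A_U$ is covered by at most $CN^3/\kappa$ sets of the class. Integrating the square of (\ref{eq:attack}) over these halves gives
\[
\sum_Uv\bar r\,\mathsf H_U^2\le CN^9\kappa^{-4}\Ls_r(g,0)
\]
in each class. Now $\bar\omega/\bar r\le C\theta/(M^2r)$. By (\ref{eq:hyp}), these clusters contribute at most $CN^{25d+12}M^{-2}k/n=o(k/(nN^4))$. This completes the proof of (\ref{eq:heights}).

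\subsection{Approximation by a linear space}

For a cluster $U$ with center $j$, take the hyperplane of $\mathcal T(\omega/M)$ nearest to $H_j$. Let $D_U$ be its positive side in the orientation of Lemma~\ref{lem:geo}(i). The function $e_U=h_U-J_U1_{D_U}$ vanishes on $\X\setminus S_{H_j}(\omega/M)$ and is bounded by $\mathsf H_U$ on $\X$. Since $nv\omega\ge M$, this slab contains at most $CNnv\bar\omega$ design points. So (\ref{eq:heights}) gives $\sum_U|e_U|_n^2\le Ck/N^3$.

The $e_U$ need not be orthogonal. To control their sum, \emph{keep} each cluster independently with probability $1/N$, and put
\[
e=\sum_Ue_U-N\sum_{U\text{ kept}}e_U .
\]
Then $\mathbb E|e|_n^2\le N\sum_U|e_U|_n^2$, and the kept clusters contain at most $k/N$ neurons on average. Fix an outcome with $|e|_n^2\le Ck/N^2$ and at most $3k/N$ kept neurons.

The vector of design values of $g-e$ lies in the space $V_g$ generated by at most $2k$ half-spaces. These are the $D_U$, the half-spaces $\{\ell_j>0\}$ of the neurons in no cluster, and those of the kept neurons. The vector $e$ also lies in a space generated by at most $2k$ half-spaces. By Lemma~\ref{lem:event}(c),
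\[
\langle\xi,g\rangle\le|\Pi_{V_g}\xi|_n(|g|_n+|e|_n)+C\sqrt{kN}\,|e|_n\le|\Pi_{V_g}\xi|_n|g|_n+Ck .
\]
Maximizing over $|g|_n$, we obtain
\begin{equation}\label{eq:proj}
\Gamma(g)\le|\Pi_{V_g}\xi|_n^2+Ck .
\end{equation}

\subsection{Counting the spaces}

The construction of $V_g$ uses only $g$ and the design. We show that, for a given design, the logarithm of the number of possible spaces is at most
\begin{equation}\label{eq:count}
\lfloor k/3\rfloor\log(\theta^{-d}/k)+Ck\log N .
\end{equation}

A \emph{code} is a pair $(G,t)$, where $t$ is a power of two in $[n^{-3},1]$ and $G\in\mathcal T(t)$. Let $[j,t]$ denote the code at scale $t$ whose hyperplane is nearest to $H_j$. Draw an arrow $(G',t')\to(G,t)$ whenever $\varrho(G,G')\le M^3t$. By Lemma~\ref{lem:geo}(iii), there are at most $n^C$ codes, and at most $N^C$ arrows leave each one.

\emph{Step 1: a short list contains every $[j,\theta_j]$.} Suppose $\pi_j=\pi>1$. By the minimality of $\pi_j$, there is a power of two $t\in[1/n,1]$ with
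\begin{equation}\label{eq:dense}
n_j(t)>\max(N^3,\pi kt/4).
\end{equation}
In particular $\pi t\le4$. For each of the $O(N^2)$ such pairs $(t,\pi)$, choose a maximal set of neurons that satisfy (\ref{eq:dense}) and have mutual distances above $2t$. Call them \emph{anchors}. Their balls of radius $t$ are disjoint, so there are at most $\min\{k/N^3,4/(\pi t)\}$ anchors for this pair, and at most $Ck/N$ in total. The collection of their codes at scale $t$, labeled by $\pi$, therefore has at most $e^{Ck}$ possible values.

Given this collection, form a list as follows. Include all codes at scale $\theta/M$. For each anchor, also include all codes at scale $\theta/(M\pi)$ within distance $3t+\theta/(M\pi)$ of its code. The list contains $[j,\theta_j]$ for every $j$. Each pair $(t,\pi)$ contributes at most
\[
\min\Big(k,\frac4{\pi t}\Big)\,CN^d\Big(1+\frac{M\pi t}{\theta}\Big)^d\le N^C\big\{k+(\pi t)^{d-1}\theta^{-d}\big\}
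\]
codes. Since $k\le1/\theta$ and $\pi t\le4$, the whole list has at most $N^C\theta^{-d}$ codes.

\emph{Step 2: only $K=\lfloor k/3\rfloor$ codes are taken from the list.} Go through the neurons with $\tau_j<1/M$ in increasing order of $\tau_j$. Call $j$ a \emph{leader} if the set $\{i:\varrho_{ij}\le2\tau_j\}$ is disjoint from the corresponding sets of all earlier leaders. Each such set has at least three elements, so there are at most $K$ leaders.

The \emph{roots} are the codes $[i,\theta_i]$ of the leaders, together with one code fixed in advance. Given the list, the set of roots has at most
\[
(eN^C\theta^{-d}/K)^K
\]
possible values. Every $[j,\tau_j]$ receives an arrow from a root. If $\tau_j=1/M$, it receives one from the fixed code. Otherwise, some leader $i$ has $\theta_i\le\tau_i\le\tau_j$ and $\varrho_{ij}\le4\tau_j$.

\emph{Step 3: descending from $\tau_j$ to $\omega_j/M$ uses few codes in total.} Choose nested maximal sets of neurons $\mathcal P(1)\subset\mathcal P(1/2)\subset\cdots$ such that the distances within $\mathcal P(t)$ exceed $t$. For a neuron $l$ in their union, let $\nu_l$ be the largest $t$ with $l\in\mathcal P(t)$.

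Let $t>\omega_j$ be a term of the sequence $\tau_j,\tau_j/M,\ldots$. By the definition of $\omega_j$, some $j'$ has $t/M<\varrho_{jj'}\le t$. The members of $\mathcal P(t/(2M))$ nearest to $j$ and to $j'$ are distinct and at distance at most $2t$. So they do not both belong to $\mathcal P(2t)$. One of them, call it $l(t)$, therefore satisfies
\[
t/(2M)\le\nu_{l(t)}\le t,\qquad \varrho_{j,l(t)}\le2t .
\]
By the triangle inequality,
\[
[j,\tau_j]\to[l(\tau_j),\nu_{l(\tau_j)}]\to[l(\tau_j/M),\nu_{l(\tau_j/M)}]\to\cdots\to[j,\omega_j/M]
\]
is a path of arrows. It has no intermediate codes if $\omega_j=\tau_j$.

Over all $j$, these paths use at most $3k$ codes, since each has one of the forms $[j,\tau_j]$, $[l,\nu_l]$ or $[j,\omega_j/M]$. They are spanned by a forest of arrows growing from the roots. Such a forest has at most $C^k$ shapes, and each vertex has at most $N^C$ values given its parent. Given the roots, there are thus at most $N^{Ck}$ possible sets of codes.

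\emph{Step 4: the codes nearly determine $V_g$.} There are at most $C^k$ ways to indicate which codes in this set define the $D_U$, with which orientations, and how many neurons in no cluster have each code as their $[j,\omega_j/M]$.

Consider such a neuron $j$, with code $(G,t)$. By Lemma~\ref{lem:geo}(i), the sign of $\ell_j$ outside $S_G(t)$ is determined by $G$ up to orientation. Moreover $S_G(t)\subset S_{H_j}(2t)$, which has volume at most $Cv_j\omega_j/M\le C/n$. It therefore contains at most $CN$ design points, and half-spaces induce at most $N^C$ subsets of these. So the neurons in no cluster contribute a factor of at most $N^{Ck}$.

Finally, each of the at most $3k/N$ kept neurons induces one of at most $n^C$ subsets of the design. This contributes a factor of at most $e^{Ck}$.

Multiplying the counts from the four steps proves (\ref{eq:count}). Proposition~\ref{prop:count} now follows from (\ref{eq:proj}) and (\ref{eq:chi}). \qed

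\end{document}
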